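\documentclass[12pt]{amsart}
\usepackage{times,amssymb,enumerate}

\parskip=\smallskipamount

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}

\title[Permuted sums and permuted products]{The logarithmic gap between permuted sums and permuted products of exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a triangular array $\set{A_{i,n}}$ in a unital Banach algebra, with row averages tending to $A$, and let $L^1_n$ be the average norm in row $n$. Put each row in a uniformly random order $\sigma$. If the partial sums of $A_{\sigma(i),n}/n$ stay within $o(1/\log(2+L^1_n))$ of their means, in probability or almost surely, then the partial products of the exponentials converge uniformly to $e^{tA}$ in the same sense. The estimate of Anshelevich and Nguyen asks for accuracy exponentially small in $L^1_n$. For $d_n \times d_n$ matrices and convergence in probability, accuracy $o(1/\log\log(16 d_n))$ is enough. We construct skew-Hermitian arrays, for which every order fails, showing that $o$ cannot be replaced by $O$ in either statement. Conversely, if the norms are $o(n)$, uniform convergence of the products forces that of the sums.
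\end{abstract}

\maketitle

\section{Introduction}

Let $\set{A_{i,n} : 1 \leq i \leq n}$ be a triangular array in a Banach algebra with a unit of norm one. Write
\[
A_n = \frac1n \sum_{i=1}^n A_{i,n}, \qquad L^1_n = \frac1n \sum_{i=1}^n \norm{A_{i,n}}, \qquad L^\infty_n = \max_i \norm{A_{i,n}}.
\]
Choose $\sigma \in S(n)$ uniformly at random, independently for different $n$, and consider the additive and multiplicative errors
\[
\Delta_n = \max_{k \leq n} \Bigl\| \frac1n \sum_{i=1}^k A_{\sigma(i),n} - \frac kn A_n \Bigr\|, \qquad
\Pi_n = \max_{k \leq n} \Bigl\| \prod_{i=1}^k e^{A_{\sigma(i),n}/n} - e^{k A_n/n} \Bigr\|.
\]
When $A_n \to A$, the statement $\Pi_n \to 0$ says that the permuted products converge to $e^{tA}$ uniformly on $[0,1]$.

Anshelevich and Nguyen \cite{AN} deduce this convergence from an additive estimate. Their reduction works in every Banach algebra, but it needs the averages over blocks of consecutive terms to be accurate to $o(e^{-L^1_n})$. We determine the order of accuracy which the sums really need to have. It is logarithmic in $L^1_n$.

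\begin{Thm}
\label{Thm:Banach}
For each $a>0$ there are $c, C > 0$, depending only on $a$, with the following property. Suppose $\norm{A_n} \leq a$, and put $\ell_n = \log(2 + \min(L^1_n, n))$.
\begin{enumerate}[(a)]
\item If $0 < \eps \leq c/\ell_n$, then $P(\Pi_n > C \eps) \leq C\, P(\Delta_n > \eps)$.
\item If $\eps>0$ and $L^\infty_n/n \leq \eps \leq c$, then $P(\Delta_n > C \eps) \leq C\, P(\Pi_n > \eps)$.
\end{enumerate}
Consequently, for an array with bounded row averages, $\ell_n \Delta_n \to 0$ implies $\Pi_n \to 0$. If also $L^\infty_n = o(n)$, then $\Pi_n \to 0$ implies $\Delta_n \to 0$. Both implications hold for convergence in probability and for almost sure convergence.
\end{Thm}

For matrices, whose size may grow with $n$, the factor $\ell_n$ can be replaced by an iterated logarithm of the size, however large $L^1_n$ is.

\begin{Thm}
\label{Thm:Matrix}
Let the $A_{i,n}$ be $d_n \times d_n$ complex matrices, with the operator norm and with bounded row averages. If $\Delta_n \log\log(16 d_n) \to 0$ in probability, then $\Pi_n \to 0$ in probability.
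\end{Thm}

One construction shows that the factors $\log L^1_n$, $\log n$ and $\log\log d_n$ are all optimal, even for products of unitaries, and even if the best order may be chosen.

\begin{Thm}
\label{Thm:Lower}
\begin{enumerate}[(a)]
\item For every $m \geq 2$ there are positive semidefinite matrices $h_1, \ldots, h_m$ of size $m \cdot m!$ such that
\[
\norm{h_1 + \cdots + h_m} \leq \frac{4\pi}{\log m},
\]
while $-1$ is an eigenvalue of $e^{\ii h_{\sigma(1)}} \cdots e^{\ii h_{\sigma(m)}}$ for every $\sigma \in S(m)$.
\item Let $L_n \to \infty$ and $d_n \to \infty$, and put $\lambda_n = \min(\log L_n, \log n, \log\log d_n)$. There is an array of skew-Hermitian $d_n \times d_n$ matrices with $A_n \to 0$ and $L^\infty_n = o(n)$ such that, for all large $n$ and every $\sigma \in S(n)$,
\[
L^1_n \leq L_n, \qquad \Delta_n \leq \frac{26}{\lambda_n}, \qquad \Bigl\| \prod_{i=1}^n e^{A_{\sigma(i),n}/n} - 1 \Bigr\| = 2.
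\]
\end{enumerate}
\end{Thm}

After padding by zeros, these arrays lie in the single algebra $B(\ell^2)$. The same construction shows that Theorem~\ref{Thm:Matrix} is false for almost sure convergence (Example~\ref{Ex:AS}).

The next two examples use only the standard bounds for sums in Lemma~\ref{Lemma:Sums} and Proposition~\ref{Prop:Known}(b).

\begin{Example}
Suppose that row $n$ takes at most $c_n$ values, in any Banach algebra. Grouping equal terms gives $(\E \Delta_n^p)^{1/p} \leq C L^\infty_n \sqrt{(c_n + p)/n}$ for $p \geq 2$. Take $p = 2 \log n$. If $A_n \to A$, the products converge almost surely as soon as
\[
(\ell_n L^\infty_n)^2 (c_n + \log n) = o(n).
\]
For bounded arrays this allows $c_n = o(n)$, in place of $o(n/\log n)$ in \cite{AN}.
\end{Example}

\begin{Example}
Let $n = d(d-1)$, and let the $A_{i,n}/n$ be the $d \times d$ matrices $\theta (e_{jk} - e_{kj})$, $j \neq k$, where $\theta = \theta_d \downarrow 0$. We are then multiplying, in random order, the rotations by $\pm\theta$ in all coordinate planes. A matrix of independent signs has norm of order $\sqrt d$, so $\Delta_n$ has order $\theta \sqrt d$. Hence $\Pi_n \to 0$ in probability if $\theta \sqrt d \log\log d \to 0$, and only if $\theta \sqrt d \to 0$. A criterion requiring $\sum_i \norm{A_{i,n}/n}^2 \to 0$ would need $\theta d \to 0$.
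\end{Example}

\begin{Example}
The randomness of $\sigma$ is essential in Theorem~\ref{Thm:Banach}. For $X = \delta e_{12}$ and $Y = \delta e_{23}$ we have $e^X e^Y e^{-X} e^{-Y} = 1 + \delta^2 e_{13}$. Repeat this word $\lceil \delta^{-2} \rceil$ times. In that particular order the multiplicative error is at least $1$, while $L^1_n \sim 4/\delta$ and the additive error is $O(1/L^1_n)$.
\end{Example}

For Theorem~\ref{Thm:Banach}(a), we cut the permuted row into exchangeable runs and merge the runs in pairs. Each round of merging contributes the square of a Rademacher average. Part (b) is a stopping time argument. For Theorem~\ref{Thm:Matrix}, we recover moments under a random order by polynomial extrapolation from orders with ties, which need few rounds.

\begin{Remark}[Literature review]
The closest work is \cite{AN}, which extends \cite{AP}. Deterministic passages from sums to products, for sequences with bounded $L^1_n$, are due to Emme and Hubert \cite{EH} and Komagorov \cite[Lemma~3.4]{Kom}. The constant in the latter proof is again exponential in the bound on $L^1_n$. Concentration inequalities for products of independent matrices, in terms of the norms of the individual factors, are proved in \cite{HW, HNTW}. The comparison of permuted sums with Rademacher sums in Lemma~\ref{Lemma:Sums} is known; see Chobanyan and Salehi \cite{CS}.

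Dyadic splitting and the Hilbert matrix are the classical tools for the upper and lower bounds on triangular truncation \cite{KP}. Dyadic estimates for second order terms in a Banach space also appear in \cite{LLQ}. Formula \eqref{Eq:GS} is familiar from the Gauss--Seidel and Kaczmarz methods, whose randomly ordered versions are related to triangular truncation by Oswald and Zhou \cite{OZ}. The idea of extrapolating in $1/N$ is borrowed from the polynomial method of \cite{Zh, CGTV}.
\end{Remark}

Section~2 proves Theorem~\ref{Thm:Banach}, and Section~3 proves Theorem~\ref{Thm:Matrix}. Section~4, which can be read on its own, contains the construction.

\section{Banach algebra estimates}

\begin{Remark}[Setup]
The letters $c, C$ denote positive constants which may change from line to line, and are absolute unless stated otherwise. For a random vector $\xi$, put $\norm{\xi}_p = (\E \norm{\xi}^p)^{1/p}$. For a finite family $x = (x_i)$ in a Banach space and independent uniform signs $r_i$, put
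\[
R_p(x) = \Bigl\| \sum_i r_i x_i \Bigr\|_p, \qquad R(x) = R_2(x), \qquad \Gamma(x) = \max_k \Bigl\| \sum_{i \leq k} x_{\sigma(i)} \Bigr\|.
\]
For a family $Y$ in a Banach algebra, put
\[
Q_k = \prod_{i=1}^k (1 + Y_{\sigma(i)}), \qquad \Theta(Y) = \max_k \norm{Q_k - 1}.
\]
We use symmetrization, L\'evy's inequality, and two further facts from \cite{LT}. By the contraction principle, $R_p$ does not increase when the $x_i$ are multiplied by numbers $\alpha_i \in [-1,1]$. By hypercontractivity,
\begin{equation}
\label{Eq:Hyper}
R_q(x) \leq \sqrt{(q-1)/(p-1)}\, R_p(x), \qquad q \geq p \geq 2.
\end{equation}
In a Banach algebra, $\sum \alpha_i x_i y_i = \E (\sum r_i \alpha_i x_i)(\sum r_i y_i)$. Therefore
\begin{equation}
\label{Eq:Pair}
\Bigl\| \sum_i \alpha_i x_i y_i \Bigr\| \leq R(x) R(y), \qquad \alpha_i \in [-1,1].
\end{equation}
\end{Remark}

\begin{Lemma}
\label{Lemma:Sums}
\begin{enumerate}[(a)]
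\item For $p \geq 1$, we have $\frac12 R_p(x) \leq \norm{\Gamma(x)}_p \leq \norm{\sum x_i} + 4 R_p(x)$.
\item Let $\xi = \norm{\sum r_i x_i}$, or let $\xi = \Gamma(x)$ with $\sum x_i = 0$. If $p \geq 12$ and $P(\xi > u) \leq e^{-p}$, then $\norm{\xi}_p \leq C_0 u$, where $C_0 = 54$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Each of the sets $\set{i : r_i = \pm 1}$ is distributed as an initial segment of $\sigma$ of independent binomial length. This gives the lower bound. For the upper bound, generate $\sigma$ by sorting independent uniform variables $U_i \in [0,1]$. Then
\[
\Gamma(x) \leq \Bigl\| \sum_i x_i \Bigr\| + \sup_t \Bigl\| \sum_i (\one_{U_i \leq t} - t) x_i \Bigr\|.
\]
Symmetrize the last term, and apply L\'evy's inequality conditionally on the $U_i$. Each step costs a factor of at most $2$.

(b) Assume $\xi \not\equiv 0$, and let $q = p/6$. By (a), the moments of $\xi$ satisfy \eqref{Eq:Hyper} with an extra factor $8$. So $\norm{\xi}_{2q} \leq 14 \norm{\xi}_q$, and the Paley--Zygmund inequality gives
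\[
P(\xi > \tfrac12 \norm{\xi}_q) \geq (1 - 2^{-q})^2\, 14^{-2q} > e^{-p}.
\]
Thus $\norm{\xi}_q \leq 2u$ and $\norm{\xi}_p \leq 16 \sqrt{11}\, u$.
\end{proof}

The next two lemmas let us replace exponentials by factors $1 + Y_i$, and remove the row average.

\begin{Lemma}
\label{Lemma:Exp}
Let $Y_i = e^{X_i} - 1$ and $\alpha_i \in [-1,1]$. The norm of $\sum \alpha_i (Y_i - X_i)$ is at most $R(X)^2$ if $R(X) \leq 1$. It is at most $R(Y)^2$ if $R(Y) \leq \frac12$ and all $\norm{X_i} \leq \frac12$.
\end{Lemma}

\begin{proof}
By \eqref{Eq:Pair} and induction, $\norm{\sum \alpha_i X_i^m} \leq R(X)^m$ for $m \geq 2$, and likewise for $Y$. Now sum the power series of $e^{X_i}$, respectively of $X_i = \log(1 + Y_i)$.
\end{proof}

\begin{Lemma}
\label{Lemma:Drift}
Let $B, B'$ commute and have norms at most $a$, and let $\eps \leq e^{-a}/2$. Suppose that for all $k \leq n$,
\[
\norm{X_k - B/n} \leq \eps, \qquad \Bigl\| \prod_{i=1}^k e^{X_i} - e^{kB/n} \Bigr\| \leq \eps.
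\]
Then $\bigl\| \prod_{i=1}^k e^{X_i + B'/n} - e^{k(B+B')/n} \bigr\| \leq C_a \eps$ for all $k \leq n$, with $C_a$ depending only on $a$.
\end{Lemma}

\begin{proof}
Call the old and new products $P_k$ and $P'_k$, and let $T_k = P'_k P_k^{-1}$. Then $T_k = T_{k-1}(1 + P_{k-1} D_k P_{k-1}^{-1})$, where
\[
D_k = e^{X_k + B'/n} e^{-X_k} - 1 = \frac1n \int_0^1 e^{s(X_k + B'/n)} B' e^{-s X_k} \,ds.
\]
With $B/n$ in place of $X_k$, this expression equals $D = e^{B'/n} - 1$. Hence $\norm{D_k - D} \leq C_a \eps/n$ and $\norm{D} \leq C_a/n$. Also $P_{k-1}^{\pm1}$ is within $C_a \eps$ of $e^{\pm (k-1)B/n}$, which commutes with $D$. So $\|P_{k-1} D_k P_{k-1}^{-1} - D\| \leq C_a \eps/n$. Telescoping gives $\|T_k - e^{kB'/n}\| \leq C_a \eps$, and the claim follows from $P'_k = T_k P_k$.
\end{proof}

For $0 \leq l \leq K$, let $\mc{D}_l$ be the partition of $\set{1, \ldots, 2^K}$ into $2^l$ equal intervals. Denote the left and right halves of an interval $J$ by $J^-$ and $J^+$. For a sequence $Y$ of length $2^K$, $K \geq 1$, write $Y_I = \sum_{i \in I} Y_i$, and define the seminorms
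\[
\omega_l(Y) = R(Y_I : I \in \mc{D}_l), \qquad \omega(Y) = \Bigl( \frac1K \sum_{l=1}^K \omega_l(Y)^2 \Bigr)^{1/2}.
\]

\begin{Lemma}
\label{Lemma:Dyadic}
If $\omega(Y) \leq s \leq 1/(4K)$, then $\norm{\prod_i (1 + Y_i) - 1 - \sum_i Y_i} \leq s$.
\end{Lemma}

\begin{proof}
Let $Z(I) = \prod_{i \in I}(1 + Y_i) - 1$. Put $\nu_l = R(Z(I) : I \in \mc{D}_l)$ and $g_l = \sum_{j=l+1}^K \nu_j^2$. Iterating $Z(J) = Z(J^-) + Z(J^+) + Z(J^-) Z(J^+)$, we get for $I \in \mc{D}_l$
\[
Z(I) - Y_I = \sum_{j=l}^{K-1} \ \sum_{J \in \mc{D}_j,\, J \subseteq I} Z(J^-) Z(J^+).
\]
By \eqref{Eq:Pair}, $\norm{\sum_{I \in \mc{D}_l} \pm (Z(I) - Y_I)} \leq g_l$ for every choice of signs. In particular $\nu_l \leq \omega_l(Y) + g_l$. Now $g_K = 0$, and if $g_j \leq s$ for all $j > l$, then
\[
g_l \leq \sum_{j > l} (2 \omega_j(Y)^2 + 2 s^2) \leq 4 K s^2 \leq s.
\]
So $g_0 \leq s$, as required.
\end{proof}

\begin{Prop}
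\label{Prop:Sufficient}
Let $p \geq 2$, $L \geq 1$ and $\rho > 0$. Suppose that $\sum_{i=1}^n \norm{Y_i} \leq L$, that $\norm{\Gamma(Y)}_p \leq \rho$, and that $\rho \log(2 + \min(L,n)) \leq c$. Then $P(\Theta(Y) > 22 \rho) \leq 2 e^{-p}$.
\end{Prop}

\begin{proof}
Put $\theta = \rho/L$. Read $Y_{\sigma(1)}, \ldots, Y_{\sigma(n)}$ from the left and cut it into runs, closing a run as soon as the sum of its norms reaches $\theta$. This produces $N \leq \min(n, L^2/\rho)$ closed runs, possibly followed by an unfinished one. Let $K \geq 1$ be minimal with $2^K \geq \min(n, L^2/\rho)$. For small $c$ we have $K \rho \leq 1/52$.

Let $B_j$ be the sum of the $Y_i$ in the $j$th closed run, and let $1 + Z_j$ be the ordered product of the corresponding $1 + Y_i$. Put $B_j = Z_j = 0$ for $N < j \leq 2^K$. Suppose the last element of the run has norm $y$, and the others have total norm $w$. Then $w < \theta$, so
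\[
\norm{Z_j - B_j} \leq e^w (1 + y) - 1 - w - y \leq 2 \theta (w + y).
\]
Therefore
\begin{equation}
\label{Eq:Runs}
\sum_j \norm{Z_j - B_j} \leq 2 \rho.
\end{equation}

If the closed runs are rearranged, the cutting rule recovers the same runs from the new sequence. So each fixed rearrangement acts bijectively on the permutations with a given $N$. Moving the runs indexed by a fixed set $J$ to the front, we obtain $\|\sum_{j \in J} B_j\|_p \leq \norm{\Gamma(Y)}_p \leq \rho$. Thus $\|\sum \pm B_j\|_p \leq 2\rho$ for all fixed signs, and $\norm{\omega(B)}_p \leq 2 \rho$ by Jensen's inequality. With probability at least $1 - 2e^{-p}$, therefore,
\[
\omega(B) \leq 2 e \rho, \qquad \Gamma(Y) \leq e \rho.
\]

Work on this event, and fix $j$. Replacing $B_{j+1}, B_{j+2}, \ldots$ by zero deletes some intervals of $\mc{D}_l$ and shortens at most one. So it increases $\omega_l(B)$ by at most $2 \Gamma(Y)$. Together with \eqref{Eq:Runs}, this gives
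\[
\omega(Z_1, \ldots, Z_j, 0, \ldots, 0) \leq (4e + 2)\rho \leq 13 \rho.
\]
By Lemma~\ref{Lemma:Dyadic} and \eqref{Eq:Runs}, $\|\prod_{i \leq j} (1 + Z_i) - 1\| \leq 13 \rho + \Gamma(Y) + 2 \rho \leq 18 \rho$. Every $Q_k$ is one of these products, times a factor within $e^\theta - 1 \leq 2 \rho$ of $1$. Hence $\Theta(Y) \leq 22 \rho$.
\end{proof}

No logarithm is lost in the opposite direction.

\begin{Prop}
\label{Prop:Necessary}
Let $\gamma = 1/(128 C_0)$ and $p \geq 12$. Suppose that all $\norm{Y_i} \leq \eps \leq \gamma$, and that $P(\Theta(Y) > \eps) \leq \frac12 \gamma^2 e^{-p}$. Then $R_p(Y) \leq 48 C_0 \eps$.
\end{Prop}

\begin{proof}
We first show that for any family with $\norm{Y_i} \leq \eps$ and sum $B$,
\begin{equation}
\label{Eq:Mean}
P(\Theta(Y) > \eps) \leq \gamma^2 \quad \Longrightarrow \quad \norm{B} \leq 12 \eps + 32 \gamma R(Y).
\end{equation}
Let $h = \lceil n/2 \rceil$. Let $\tau$ be the first $k$ with $\norm{Q_k - 1} > \eps$, or $h$ if there is no such $k \leq h$. Then $\norm{Q_\tau - 1} \leq 3 \eps$. The conditional mean of $Y_{\sigma(k)}$ given $\sigma(1), \ldots, \sigma(k-1)$ is
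\[
\mu_k = \frac{1}{n-k+1} \sum_{i \geq k} Y_{\sigma(i)}.
\]
We have $\E \mu_k = B/n$ and $\sum_{k \leq h} \norm{\mu_k} \leq \Gamma'$, where $\Gamma'$ is $\Gamma(Y)$ for the reversed order. Since $Q_\tau - 1 = \sum_{k \leq \tau} Q_{k-1} Y_{\sigma(k)}$,
\[
\E (Q_\tau - 1) - \frac hn B = \E \sum_{k \leq h} (\one_{k \leq \tau} Q_{k-1} - 1) \mu_k.
\]
The factor in parentheses has norm at most $\eps + \one_{\Theta(Y) > \eps}$. By the Cauchy--Schwarz inequality and Lemma~\ref{Lemma:Sums}(a),
\[
\tfrac12 \norm{B} \leq 3 \eps + 2 \gamma \norm{\Gamma'}_2 \leq 3 \eps + 2 \gamma (\norm{B} + 4 R(Y)),
\]
which proves \eqref{Eq:Mean}.

Now split the indices according to the signs $r_i$. Each part, put in random order, is distributed as an initial segment of $\sigma$ of independent binomial length. By Markov's inequality, with probability at least $1 - e^{-p}$ both subfamilies satisfy the hypothesis of \eqref{Eq:Mean}. Passing to a subfamily does not increase $R$, so on this event $\norm{\sum r_i Y_i} \leq 24 \eps + 64 \gamma R(Y)$. Lemma~\ref{Lemma:Sums}(b) gives $R_p(Y) \leq 24 C_0 \eps + \frac12 R(Y)$. The claim follows since $R(Y) \leq R_p(Y)$.
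\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Banach}]
In this proof constants may depend on $a$. Put
\begin{equation}
\label{Eq:XY}
X_i = (A_{i,n} - A_n)/n, \qquad Y_i = e^{X_i} - 1.
\end{equation}
Then $\sum X_i = 0$ and $\Gamma(X) = \Delta_n$.

(a) It suffices to show that for $p \geq 12$, the bound $P(\Delta_n > \eps) \leq e^{-p}$ implies $P(\Pi_n > C \eps) \leq 2 e^{-p}$. By Lemma~\ref{Lemma:Sums}, $\norm{\Delta_n}_p \leq C_0 \eps$ and $\norm{X_i} \leq R(X) \leq 2 C_0 \eps \leq 1$. Hence $\sum \norm{Y_i} \leq 4 L^1_n$, and Lemma~\ref{Lemma:Exp} gives $\norm{\Gamma(Y)}_p \leq 3 C_0 \eps$. By Proposition~\ref{Prop:Sufficient} with $L = 1 + 4 L^1_n$, we have $\Theta(Y) \leq C \eps$ with probability at least $1 - 2e^{-p}$. On that event, apply Lemma~\ref{Lemma:Drift} with $B = 0$ and $B' = A_n$.

(b) It suffices to show that for $p \geq 12$, the bound $P(\Pi_n > \eps) \leq \frac12 \gamma^2 e^{-p}$ implies $P(\Delta_n > C \eps) \leq e^{-p}$. Here $\norm{X_i} \leq 2 \eps$ and $\norm{Y_i} \leq 4 \eps$. Apply Lemma~\ref{Lemma:Drift} to the sequence $A_{\sigma(i),n}/n$, with $B = A_n$ and $B' = -A_n$. It shows that $\Theta(Y) \leq C \eps$ whenever $\Pi_n \leq \eps$. Proposition~\ref{Prop:Necessary} gives $R_p(Y) \leq C \eps$. Then $R_p(X) \leq C \eps$ by Lemma~\ref{Lemma:Exp}, and $\norm{\Delta_n}_p \leq C \eps$ by Lemma~\ref{Lemma:Sums}. Markov's inequality proves (b).

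For the convergence statements, use (a) with $\eps = \delta/\ell_n$ and (b) with $\eps = \delta$, for small fixed $\delta$. Since the rows are permuted independently, almost sure convergence is equivalent to summability of the corresponding probabilities.
\end{proof}

\section{Matrix algebra estimates}

We need two published results on Rademacher sums. Write $\abs{\,\cdot\,}$ for the Euclidean norm, and $\mc{C}_p = \set{\alpha \in [-1,1]^n : \abs{\alpha} \leq \sqrt p}$.

\begin{Prop}
\label{Prop:Known}
Let $x_1, \ldots, x_n$ lie in a Banach space.
\begin{enumerate}[(a)]
\item There are $t^1, t^2, \ldots \in \mathbb{R}^n$ with $|t^k| \leq C R(x)/\sqrt{\log(k+1)}$ such that
\[
\Bigl\| \sum_i \alpha_i x_i \Bigr\| \leq C R(x) + \sup_k |\langle \alpha, t^k \rangle| \qquad \text{for all } \alpha \in [-1,1]^n.
\]
\item For $p \geq 2$, we have $R_p(x) \leq C R(x) + C \sup_{\alpha \in \mc{C}_p} \norm{\sum \alpha_i x_i}$.
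\end{enumerate}
\end{Prop}

For (a), let $T$ be the set of vectors $(\varphi(x_i))_i$, where $\varphi$ is a real linear functional of norm at most $1$. The theorem of Bednorz and Lata{\l}a \cite[Theorem~1.1]{BL} gives $T \subseteq T_1 + T_2$, where the $\ell^1$ radius of $T_1$ and the Gaussian width of $T_2$ are at most $C R(x)$. Since $0 \in T$, we can translate so that $0 \in T_2$. By Talagrand's theorem \cite{Tal}, $T_2$ then lies in the closed convex hull of $0$ and a sequence $t^k$ as in (a). Part (b) is \cite[Corollary~3]{DM}, with the $K$-functional written in dual form.

To pass from traces to operator norms we will use moments of order $p \geq \log d$. But $R_p(Y)$ can exceed $R(Y)$ by a factor of order $\sqrt p$. We avoid this loss by conditioning on a coarse random grouping. Given labels $V_1, \ldots, V_n$ and a new family of independent signs $\eta_v$, regard
\[
\widetilde Y_i = \eta_{V_i} Y_i
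\]
as an element of the Banach space $L^2(\eta; M_d(\mathbb{C}))$. Note that $R(\widetilde Y) = R(Y)$.

\begin{Lemma}
\label{Lemma:Group}
Let $p \geq 4$ be an integer, and let the $V_i$ be independent and uniform on $\set{1, \ldots, p^8}$. With probability at least $1 - C/p$, we have $R_p(\widetilde Y) \leq C R(Y)$.
\end{Lemma}

\begin{proof}
Take the vectors $t^k$ for the family $Y$. Fix $k \leq e^p$ with $t = t^k \neq 0$, and put $h = \lceil \log(k+1) \rceil$. Call $i$ \emph{heavy} if $\abs{t_i} > \abs{t}/p$, and \emph{light} otherwise. There are at most $p^2$ heavy indices. Call a heavy index \emph{repeated} if an earlier heavy index has the same label.

The probability of at least $h$ repeated indices is at most $(p^2)^h (p^2/p^8)^h = p^{-4h}$. At most $e^h$ values of $k$ correspond to a given $h$, so these probabilities sum to at most $C/p$.

For a fixed label $v$, the sum of $p^2 t_i^2/\abs{t}^2$ over light $i$ with $V_i = v$ is a sum of independent variables in $[0,1]$, with mean at most $1$. It exceeds $3p$ with probability at most $e^{2-3p}$. Take a union bound over $v$ and $k$. With probability at least $1 - C/p$, every $k \leq e^p$ has fewer than $h$ repeated indices and satisfies
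\[
\max_v \sum_{i \text{ light},\, V_i = v} t_i^2 \leq 3 \abs{t}^2/p.
\]

Fix such labels and $\alpha \in \mc{C}_p$, and consider $\sum_i \alpha_i \eta_{V_i} t^k_i$. For $k > e^p$, its modulus is at most $\sqrt p\, |t^k| \leq C R(Y)$. For $k \leq e^p$, the repeated indices contribute at most $\sqrt h\, |t^k| \leq C R(Y)$. The rest is a Rademacher sum in the $\eta_v$. In its coefficient vector, the remaining heavy indices contribute Euclidean norm at most $|t^k|$, because their labels are distinct. The light ones contribute at most $\sqrt3\, |t^k|$, by the Cauchy--Schwarz inequality. So the probability that one of these Rademacher sums exceeds $C u R(Y)$ in modulus is at most $2 \sum_k (k+1)^{-u^2/2}$.

Integrating this tail and using Proposition~\ref{Prop:Known}(a), we get $\|\sum \alpha_i \widetilde Y_i\| \leq C R(Y)$ for every $\alpha \in \mc{C}_p$. Now apply Proposition~\ref{Prop:Known}(b) to $\widetilde Y$.
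\end{proof}

Let $U_i$ be independent and uniform on $(0,1]$, independent of the labels. Put $B_v = \sum_{V_i = v} Y_i$. Let $1 + Z_v$ be the product of the $1 + Y_i$ with $V_i = v$, in increasing order of $U_i$.

\begin{Lemma}
\label{Lemma:Fine}
Fix $Y_i \in M_d(\mathbb{C})$, the labels $V_i$, and an even $p \geq \max(4, \log d)$. Suppose that $R(B) \leq u$, $R_p(\widetilde Y) \leq u$, and $u \log p \leq c$. Then for all fixed signs $\alpha_v$,
\[
\Bigl\| \sum_v \alpha_v (Z_v - B_v) \Bigr\|_p \leq C u^2 \log p.
\]
\end{Lemma}

\begin{proof}
The part of the sum which has degree $m \geq 2$ is
\[
F = \sum_v \alpha_v \sum_{V_{i_1} = \cdots = V_{i_m} = v} \one_{U_{i_1} < \cdots < U_{i_m}} Y_{i_1} \cdots Y_{i_m}.
\]
It suffices to prove
\begin{equation}
\label{Eq:Degree}
\norm{F}_p \leq (Cu)^m (\log p)^{m-1},
\end{equation}
and to sum over $m$. Define $F_N$ like $F$, with $W_i = \lceil N U_i \rceil$ in place of $U_i$. The inequalities remain strict.

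\emph{Step 1: extrapolation.} Put $q = pm$ and $g(N) = N^q \E \tr (F_N^* F_N)^{p/2}$. Each term in the expansion of the trace depends only on the relative order, ties included, of at most $q$ of the $W_i$. A given such order of $k$ variables with $j$ distinct values has probability $\binom Nj N^{-k}$. So $g$ is a polynomial of degree at most $q$, with $g(0) = 0$. Letting $N \to \infty$, we see that its coefficient of $N^q$ is $\E \tr (F^* F)^{p/2}$. Taking the $q$th finite difference,
\[
\E \tr (F^* F)^{p/2} = \frac{1}{q!} \sum_{N=1}^q (-1)^{q-N} \binom qN g(N) \leq (2e)^q\, d \max_{N \leq q} \E \norm{F_N}^p.
\]
Since $d^{1/p} \leq e$, we conclude that
\begin{equation}
\label{Eq:Extrapolate}
\norm{F}_p \leq e (2e)^m \max_{N \leq pm} \norm{F_N}_p.
\end{equation}

\emph{Step 2: expansion.} Fix $N \leq pm$. Let $k = \lceil \log_2 p \rceil$ and $K = k + \lceil \log_2 m \rceil$, so that $N \leq 2^K$. Let $Y_{v,w}$ be the sum of the $Y_i$ with $V_i = v$ and $W_i = w$. For a dyadic interval $I$, and for a union $\Omega$ of intervals from $\mc{D}_l$, put
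\begin{gather*}
M_j(v,I) = \sum_{w_1 < \cdots < w_j \text{ in } I} Y_{v,w_1} \cdots Y_{v,w_j}, \\
\nu_j(l,\Omega) = R\bigl( M_j(v,I) : v \text{ arbitrary},\ I \in \mc{D}_l,\ I \subseteq \Omega \bigr).
\end{gather*}
For $j \geq 2$, sort the tuples by the smallest dyadic interval $J$ containing them, and by the number $j'$ of their entries in $J^-$. By \eqref{Eq:Pair}, every signed sum of the elements defining $\nu_j(l,\Omega)$ has norm at most
\[
\sum_{l'=l}^{K-1} \sum_{j'=1}^{j-1} \nu_{j'}(l'+1, \Omega_{l'}^-)\, \nu_{j-j'}(l'+1, \Omega_{l'}^+),
\qquad \Omega_{l'}^\pm = \bigcup_{J \in \mc{D}_{l'},\, J \subseteq \Omega} J^\pm.
\]
The same bound therefore holds for $\nu_j(l,\Omega)$. Iterating, we bound $\norm{F_N}$ by a sum of $b_m(K)$ products
\begin{equation}
\label{Eq:Leaves}
\nu_1(l_1, \Omega_1) \cdots \nu_1(l_m, \Omega_m).
\end{equation}
In each product the $l_s$ and $\Omega_s$ are nonrandom, and the $\Omega_s$ are pairwise disjoint.

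The recursion shows that $f_h(x) = \sum_{j \geq 1} b_j(h) x^j$ satisfies $f_h = x + \sum_{h' < h} f_{h'}^2$, with $f_0 = x$. Take $x = 1/(4k)$. By induction, $f_h(x) \leq 2x$ for $h \leq k$. For all $h$ we have $1 + f_{h+1} \leq (1 + f_h)^2$. So $f_K(x) \leq (1 + 2x)^{2m} - 1 \leq C^m x$, and
\begin{equation}
\label{Eq:Count}
b_m(K) \leq f_K(x)/x^m \leq C^m (\log p)^{m-1}.
\end{equation}

\emph{Step 3: a single product.} We show that \eqref{Eq:Leaves} has $L^p$ norm at most $(Cu)^m$. By the inequality of arithmetic and geometric means, it is enough to prove
\begin{equation}
\label{Eq:Sum}
\Bigl\| \sum_{s=1}^m \nu_1(l_s, \Omega_s) \Bigr\|_{q} \leq C m u.
\end{equation}
Take independent signs $\eta_{v,I}$, and let $I_s(w)$ be the interval of $\mc{D}_{l_s}$ containing $w$. Consider
\[
\xi_i = \bigl( \one_{W_i \in \Omega_s}\, \eta_{V_i, I_s(W_i)} Y_i \bigr)_{s \leq m}
\]
in the $\ell^1$ sum of $m$ copies of $L^2(\eta; M_d(\mathbb{C}))$. These vectors are independent, since $\xi_i$ is a function of $W_i$. The sum in \eqref{Eq:Sum} equals $\norm{\sum \xi_i}$. Coordinate $s$ of $\E \sum \xi_i$ is
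\[
\sum_{I \in \mc{D}_{l_s},\, I \subseteq \Omega_s} P(W_1 \in I) \sum_v \eta_{v,I} B_v,
\]
which has norm at most $R(B)$. By symmetrization, the left side of \eqref{Eq:Sum} is at most $mu + 2 \norm{\sum r_i \xi_i}_q$.

Condition on the $W_i$, and let $\zeta_s$ be the norm of coordinate $s$ of $\sum r_i \xi_i$. The $\zeta_s$ involve disjoint sets of signs $r_i$, so they are independent. The joint law of the $\eta_{v,I}$ is unchanged if we multiply them by independent signs $\eta_v$. After doing so, Jensen's inequality in the $\eta_{v,I}$ and the contraction principle give $\norm{\zeta_s}_p \leq R_p(\widetilde Y) \leq u$. By \eqref{Eq:Hyper}, $\norm{\zeta_s}_j \leq u (p+j)/p$ for every $j \geq 1$. Since $(p+j)^j/j! \leq e^{p+j}$,
\[
\E \exp\Bigl( \frac{p \zeta_s}{2eu} \Bigr) \leq \sum_{j \geq 0} (2e)^{-j} e^{p+j} = 2 e^p \leq e^{2p}.
\]
Thus $z = p \sum_s \zeta_s/(2eu)$ satisfies $\E e^z \leq e^{2q}$. From $z^q \leq q^q e^{z-q}$ we get $\norm{z}_q \leq eq$, that is, $\norm{\sum \zeta_s}_q \leq 2 e^2 m u$. This proves \eqref{Eq:Sum}. Together with \eqref{Eq:Extrapolate} and \eqref{Eq:Count}, it gives \eqref{Eq:Degree}.
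\end{proof}

\begin{Prop}
\label{Prop:End}
For every $\eps > 0$ there is $\kappa > 0$ with the following property. If $Y_1, \ldots, Y_n \in M_d(\mathbb{C})$, and $\rho = \norm{\sum Y_i} + R(Y)$ satisfies $\rho \log\log(16d) \leq \kappa$, then $P(\norm{Q_n - 1} > \eps) \leq \eps$.
\end{Prop}

\begin{proof}
Fix $\lambda \geq 4$, and let $p$ be the least power of two with $p \geq \max(\lambda, \log d)$. Then $\log p \leq \log(2\lambda) + \log\log(16d)$. By taking $\kappa$ small in terms of $\lambda$, we can therefore make $\lambda^2 \rho \log p$ as small as we wish.

Let the $V_i$ be independent and uniform on $\set{1, \ldots, 2^K}$, where $2^K = p^8$. Ordering the pairs $(V_i, U_i)$ lexicographically gives a uniform permutation, for which $Q_n = \prod_v (1 + Z_v)$.

For fixed signs $r_I$, the sum $\sum_{I \in \mc{D}_l} r_I B_I$ is a combination of the $Y_i$ with independent, identically distributed coefficients $\pm 1$. Symmetrization gives
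\[
\norm{\omega_l(B)}_2 \leq \Bigl\| \sum_i Y_i \Bigr\| + 2 R(Y) \leq 2 \rho, \qquad 0 \leq l \leq K.
\]
Let $\mc{G}$ be the event that $R(B) = \omega_K(B) \leq \lambda \rho$ and the conclusion of Lemma~\ref{Lemma:Group} holds. It depends only on the labels, and $P(\mc{G}) \geq 1 - C/\lambda$. On $\mc{G}$, Lemma~\ref{Lemma:Fine} applies with $u = C \lambda \rho$, and its bound is at most $\rho$. Averaging over the signs, we get $\norm{\omega_l(Z - B) \one_{\mc{G}}}_2 \leq \rho$. Hence $\norm{\omega_l(Z) \one_{\mc{G}}}_2 \leq 3 \rho$ for all $l$.

So with probability at least $1 - C/\lambda$, both $\omega(Z)$ and $\omega_0(Z) = \norm{\sum Z_v}$ are at most $\lambda \rho \leq 1/(4K)$. In that case $\norm{Q_n - 1} \leq 2 \lambda \rho$ by Lemma~\ref{Lemma:Dyadic}. Choose first $\lambda$ large, and then $\kappa$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Matrix}]
Use the notation \eqref{Eq:XY}, and write $\ell = \log\log(16 d_n)$. By Lemma~\ref{Lemma:Sums}, $\ell R(X) \to 0$. By Lemma~\ref{Lemma:Exp}, $\ell (\norm{\sum Y_i} + R(Y)) \to 0$, and $\ell\, \Gamma(Y) \to 0$ in probability.

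We pass from $Q_n$ to $\Theta(Y)$ by Ottaviani's argument. Fix $0 < \eps \leq \frac12$, and take $\kappa$ from Proposition~\ref{Prop:End}. Let $n$ be so large that $\ell (\norm{\sum Y_i} + R(Y)) \leq \kappa/2$. Let $\mc{E}_k$ be the event that $k$ is the first index with $\norm{Q_k - 1} > 4 \eps$, and that $\ell \|\sum_{i > k} Y_{\sigma(i)}\| \leq \kappa/2$. This event is determined by $\sigma(1), \ldots, \sigma(k)$, and given these values the remaining indices are in uniform order.

On $\mc{E}_k$, Proposition~\ref{Prop:End} shows that $Q' = Q_k^{-1} Q_n$ satisfies $\norm{Q' - 1} \leq \eps$ with conditional probability at least $\frac12$. When it does, $\norm{Q_n - 1} > \eps$, since otherwise $\norm{Q_k - 1} \leq 2\eps/(1 - \eps) \leq 4 \eps$. Hence $\sum_k P(\mc{E}_k) \leq 2 P(\norm{Q_n - 1} > \eps) \leq 2 \eps$, and
\[
P(\Theta(Y) > 4 \eps) \leq 2 \eps + P(\ell\, \Gamma(Y) > \kappa/4).
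\]
So $\Theta(Y) \to 0$ in probability. Since $\max_i \norm{X_i} \leq R(X) \to 0$, Lemma~\ref{Lemma:Drift} with $B = 0$ and $B' = A_n$ gives $\Pi_n \to 0$ in probability.
\end{proof}

\section{The lower bound}

We first treat a single order.

\begin{Lemma}
\label{Lemma:Hilbert}
For $m \geq 2$ there are positive semidefinite $m \times m$ matrices $g_1, \ldots, g_m$ of rank one such that $\norm{\sum g_j} \leq 4\pi/\log m$ and $-1$ is an eigenvalue of $e^{\ii g_1} \cdots e^{\ii g_m}$.
\end{Lemma}

\begin{proof}
Let $H_{jk} = 1/(k-j)$ for $j \neq k$, and $H_{jj} = 0$. By Hilbert's inequality, $\norm{H} \leq \pi$. So $G = 1 - \ii H/\pi$ is Hermitian, has unit diagonal, and satisfies $0 \leq G \leq 2$. Write $G = \Phi^* \Phi$ with $\Phi$ square. The columns $u_j$ of $\Phi$ are unit vectors, and $\|\sum u_j u_j^*\| \leq 2$.

Let $G_+$ and $G_-$ be the strictly upper and strictly lower triangular parts of $G$. Then $G_+ - G_- = -\ii M/\pi$, where $M_{jk} = \abs{H_{jk}}$. Every row sum of the symmetric matrix $M$ is at least $\sum_{j<m} 1/j \geq \log m$. So $M y = \mu y$ for some $y \neq 0$ and $\mu \geq \log m$. Put
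\[
\theta = 2 \arctan(\pi/\mu) \leq \frac{2\pi}{\log m}, \qquad g_j = \theta u_j u_j^*, \qquad z = e^{\ii \theta} - 1.
\]
The norm bound follows. Since $e^{\ii g_j} = 1 + z \Phi e_{jj} \Phi^*$, expanding the product gives
\begin{equation}
\label{Eq:GS}
\prod_{j=1}^m e^{\ii g_j} = 1 + \sum_{k \geq 1} z^k \Phi G_+^{k-1} \Phi^* = 1 + z \Phi (1 - z G_+)^{-1} \Phi^*.
\end{equation}
The choice of $\theta$ gives $2/z + 1 = -\ii \cot(\theta/2) = -\ii \mu/\pi$. So $(2/z + 1) y = (G_+ - G_-) y$. Using $G = 1 + G_+ + G_-$, we can rewrite this as
\[
z G y = -2 (1 - z G_+) y.
\]
The right side is nonzero because $G_+$ is nilpotent, so $x = \Phi y \neq 0$. By \eqref{Eq:GS}, the product maps $x$ to $x - 2 \Phi y = -x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
(a) Put $h_j = \bigoplus_{\tau \in S(m)} g_{\tau(j)}$. Every block of $\sum h_j$ equals $\sum g_j$. For any $\sigma$, the block $\tau = \sigma^{-1}$ of $\prod_j e^{\ii h_{\sigma(j)}}$ is the product in Lemma~\ref{Lemma:Hilbert}.

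(b) For large $n$, let $m = \lfloor e^{\lambda_n/2} \rfloor$. Then $m \leq n$, $m^2 \leq L_n$, and $m \cdot m! \leq e^{m^2} \leq d_n$. Pad the $h_j$ with zeros to size $d_n$. Put $A_{j,n} = \ii n h_j$ for $j \leq m$, and $A_{j,n} = 0$ for $j > m$.

Both $\norm{A_n}$ and $L^\infty_n/n$ are at most $4\pi/\log m$, which tends to $0$. For large $n$ we have $L^1_n \leq 4 \pi m/\log m \leq L_n$. Each term in the definition of $\Delta_n$ is the norm of a difference of two matrices lying between $0$ and $\sum h_j$. So $\Delta_n \leq 4\pi/\log m$, which is at most $26/\lambda_n$ for large $n$. Finally, by (a) the full product in any order is a unitary with eigenvalue $-1$.
\end{proof}

We end by showing that convergence in probability cannot be replaced by almost sure convergence in Theorem~\ref{Thm:Matrix}.

\begin{Example}
\label{Ex:AS}
Choose $d_n = m \to \infty$ so slowly that $m! \leq n$. Let row $n$ consist of $\ii n g_1, \ldots, \ii n g_m$ and zeros. Then $A_n \to 0$, and $\Delta_n \leq 4\pi/\log d_n$ for every permutation. So $\Delta_n \log\log(16 d_n) \to 0$ surely, and $\Pi_n \to 0$ in probability. However, the nonzero terms appear in their original order with probability $1/m! \geq 1/n$. By the second Borel--Cantelli lemma, almost surely the product has eigenvalue $-1$ for infinitely many $n$.
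\end{Example}

\end{document}
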